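# How Bad Are the Local Maxima of the Fair Log-Determinant Relaxation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Zhang and Nguyen relax fair subset selection to the maximization of a soft minimum of $M$ log-determinants over real orthonormal $k$-frames. They show that a large level shift makes their self-consistent field (SCF) iteration ascend, but do not bound the value it reaches. We ask how much more can be guaranteed.

For all positive-definite kernels and all positive temperatures, every local maximum is within $3\log M+O(1)$ of the best frame orthogonal to at most $M-1$ exceptional directions. The bound does not depend on the number of items or on conditioning. It improves to $\frac12\log M+o(1)$ when $M\to\infty$ and $k/M^{3/2}\to\infty$, and we show that this is optimal, including the additive constant. When $M$ is a power of two and $k\ge M-1$, no finite bound holds with $M-2$ exceptional directions. For suitable $M$ and $k$, both obstructions arise from overlapping categories with duplicate items. With a sufficiently large shift, SCF meets the upper bounds from almost every start, and each obstruction traps it on an open set of starts.

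## 1 Introduction

When categories overlap, one selected item can serve several of them. Xu et al. (2026) score a subset by one log-determinant per category and maximize a soft minimum of the scores. Because greedy selection can be trapped by near-duplicates, they also relax subsets to orthonormal frames and solve the relaxed problem by SCF.

The relaxed problem is not concave, so it may have traps of its own. With one kernel, every local maximum is global (Hauser et al., 2018). With several kernels, the guarantee of Xu et al. is monotone ascent under a sufficient level shift. This leaves room for a limit that serves some category badly in all $k$ directions. The loss could then be comparable to the logarithm of the condition number, which is large for the small ridges used in practice.

We therefore ask two questions. In how many directions can a local maximum fail badly? How much can it lose in the remaining directions?

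**Contributions.**

1. **A guarantee for every local maximum.** For real positive-definite kernels, a second-order stationary frame loses at most $\log(23M^3)$ against all frames orthogonal to some subspace of dimension at most $M-1$. For $k\ge M^{3/2}$ the loss is at most $\frac12\log M+O(M^{-1/4}+M^{1/2}k^{-1/3})$. Comparing with the global optimum adds at most $\frac{M-1}{k}\log\kappa$, where $\kappa$ measures the spread of the leading $k+M-1$ eigenvalues (Section 4).

2. **Matching traps.** Hadamard matrices give category kernels for which all $M-1$ exceptional directions are needed. A second family loses $\frac12\log M-o(1)$ even after any $M-1$ directions are excluded. It exists for all large $M$ and all $k\ge M^{3/2}$ with general kernels. With category kernels it exists for infinitely many $M$ and $M^{3/2}\le k\le M^2/4$ (Section 5).

3. **Consequences for SCF.** With a sufficiently large shift, the guarantee holds for the limit of SCF from almost every start. Our traps attract the same iteration, so a finer analysis cannot remove them (Corollary 1).

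All results concern the relaxed objective, before rounding.

## 2 Background and Related Work

We review what is known about this objective and then credit the methods that our proofs borrow.

**Determinant objectives on frames.** Hauser et al. (2018) settle the landscape for one kernel. The closest work on several kernels is Peregudin (2026), who finds the approximation threshold for power means of compressed determinants. The soft minimum is the logarithm of the mean of order $-1/\tau$. For fixed $\tau$ and large $k$, his convex program with Gaussian rounding has a loss bounded independently of $M$. That result concerns a global algorithm. Our examples show that local maxima do not share its guarantee. We know of no earlier conditioning-free bound for local maxima with several kernels.

**Landscapes and extra dimensions.** Fair PCA scores each group by a trace, and a few extra dimensions suffice to round its semidefinite relaxation (Samadi et al., 2018; Tantipongpipat et al., 2019). Its landscape is benign for orthogonal targets (Zalcberg and Wiesel, 2020). Mei et al. (2017) bound the loss of second-order points of low-rank semidefinite programs. Determinants add a difficulty, since one missed direction can cost an arbitrarily large amount.

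**Partial transposes and polynomial maximizers.** The Hessian of the relaxation contains the partial transpose of a low-rank positive-semidefinite operator. In quantum information, a state with positive partial transpose is known to have rank at least that of its marginals (Horodecki et al., 2003). Our Lemma 2 is a robust relative of this fact. It tolerates bounded violations of positivity and assumes positivity only on a subspace.

The proof of Lemma 2 applies Bernstein's inequality at the maximizer of a polynomial, an idea from plank theorems (Ortega-Moreno, 2021; Glazyrin et al., 2021). Lemma 4 uses the first three moments of a partial transpose, as Elben et al. (2020) do, and its second-moment step is that of Welch (1974). Our two-sided rescaling is modeled on operator scaling (Gurvits, 2004). The use of duplicate "hub" items comes from the greedy lower bound of Xu et al. (2026).

## 3 The Relaxation and Its Curvature

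**The objective.** Throughout, $M\ge2$, $1\le k<n$ and $0<\tau<\infty$. The kernels $L^{(1)},\dots,L^{(M)}$ are real symmetric positive-definite $n\times n$ matrices. A *frame* is a matrix $V\in\mathbb R^{n\times k}$ with $V^\top V=I$. Put

$$
d_q(V)=\frac1k\log\det V^\top L^{(q)}V,\qquad
f_\tau(V)=-\tau\log\Big[\frac1M\sum_q e^{-d_q(V)/\tau}\Big],\qquad f_\tau^\star=\max_Vf_\tau(V).
$$

The soft-min weights $w_q\propto e^{-d_q(V)/\tau}$ are positive and sum to one. Logarithms are natural, eigenvalues are listed in decreasing order, and $\|\cdot\|$ is the spectral norm.

The objective depends only on the range of $V$, so we view it on the Grassmannian. A frame is *second-order stationary* if the gradient vanishes and the Hessian is negative semidefinite. This includes every local maximum. A local maximum is *nondegenerate* if its Hessian is negative definite.

**Category kernels.** Xu et al. build their kernels from the Gram matrix $K$ of unit feature vectors:

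$$
L^{(q)}=\Omega_qK\Omega_q+\rho I .
$$

Here $\rho>0$ is a ridge. The diagonal matrix $\Omega_q$ has entry $1$ on members of category $q$ and a floor $\mathrm{LO}$ elsewhere. Our upper bounds do not need this form.

**Local coordinates.** Fix a frame $V$ and choose orthonormal coordinates in which $V=\binom I0$. Block elimination gives

$$
L^{(q)}=\binom{I}{T_q}A_q\binom{I}{T_q}^{\!\top}+\begin{pmatrix}0&0\\0&S_q\end{pmatrix},\qquad A_q=V^\top L^{(q)}V\succ0,\quad S_q\succ0. \tag{1}
$$

On matrices $Z$ of the same shape as $T_q$, with the Frobenius inner product, define two self-adjoint operators and a subspace:

$$
\mathcal GZ=\sum_qw_qT_qZ^\top T_q,\qquad
\mathcal SZ=\sum_qw_qS_qZA_q^{-1},\qquad
\mathcal N=\{Z:\langle T_q,Z\rangle=0\text{ for all }q\}.
$$

Then $\mathcal S\succeq0$ and $\langle Z,\mathcal GZ\rangle=\sum_qw_q\operatorname{tr}\big((T_q^\top Z)^2\big)$.

**Lemma 1 (Curvature).** *The frame $V$ is stationary if and only if $\sum_qw_qT_q=0$. In that case, a frame $V_Z$ spanning the range of $\binom IZ$ satisfies*

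$$
k\big[f_\tau(V_Z)-f_\tau(V)\big]=\langle Z,(\mathcal S-\mathcal G-I)Z\rangle-\frac2{\tau k}\sum_qw_q\langle T_q,Z\rangle^2+O(\|Z\|_F^3). \tag{2}
$$

*Hence every second-order stationary frame satisfies*

$$
\sum_qw_qT_q=0,\qquad \langle Z,\mathcal SZ\rangle\le\|Z\|_F^2+\langle Z,\mathcal GZ\rangle\quad\text{for all }Z\in\mathcal N. \tag{3}
$$

The temperature enters (3) only through the weights, and $\mathcal N$ has codimension at most $M-1$. The operator $\mathcal G$ is the partial transpose of $Z\mapsto\sum_qw_q\langle T_q,Z\rangle T_q$, whose rank is at most $M-1$. All proofs are in Appendix A.

## 4 When Local Search Succeeds

**Few directions can be missed.** Cauchy interlacing bounds the eigenvalues of $V^\top L^{(q)}V$ from above. At a second-order stationary frame they are also bounded from below.

**Theorem 1 (Reverse interlacing).** *Let $V$ be second-order stationary. There is a subspace $B\perp\operatorname{range}(V)$ of dimension $r\le M-1$ such that, for all $q$ and all $i\le k$,*

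$$
\lambda_i\big(V^\top L^{(q)}V\big)\ \ge\ \frac{w_q}{23M^2}\,\lambda_i\big(L^{(q)}|_{B^\perp}\big)\ \ge\ \frac{w_q}{23M^2}\,\lambda_{i+r}\big(L^{(q)}\big).
$$

*Here $L^{(q)}|_{B^\perp}$ is the compression of $L^{(q)}$ to $B^\perp$.*

The weakest category has $w_q\ge1/M$. Up to a factor $23M^3$, it therefore retains its own leading spectrum, shifted by at most $M-1$ places.

**The loss in the other directions.** Define

$$
\kappa=\max_q\frac{\lambda_1(L^{(q)})}{\lambda_{\min(n,\,k+M-1)}(L^{(q)})}.
$$

This is at most the largest condition number. For category kernels it stays bounded as $\rho\to0$ whenever every $\Omega_qK\Omega_q$ has rank at least $k+M-1$.

**Theorem 2 (Loss of a second-order stationary frame).** *Let $V$ and $B$ be as in Theorem 1. With $\Gamma=\log(23M^3)$,*

$$
f_\tau(W)-f_\tau(V)\le\Gamma\qquad\text{for every frame }W\perp B, \tag{4}
$$

$$
f_\tau^\star-f_\tau(V)\le\Gamma+\frac{\min(k,M-1)}k\log\kappa. \tag{5}
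$$

*If $k\ge M^{3/2}$, both inequalities also hold with*

$$
\Gamma=\tfrac12\log M+C\big(M^{-1/4}+M^{1/2}k^{-1/3}\big),
$$

*where $C$ is an absolute constant.*

Conditioning thus affects only a fraction $(M-1)/k$ of the score.

**The limit of SCF.** Let $D=\frac12\operatorname{grad}f_\tau(V)$ and $\beta=1/k+\sigma$, where $\sigma$ is the level shift. One step of the iteration of Xu et al. computes the top $k$ eigenvectors of $\beta VV^\top+DV^\top+VD^\top$. It aligns them with $V$, mixes them with $V$ using a damping factor $\alpha$, and orthonormalizes.

**Corollary 1 (SCF).** *Fix the kernels, $\tau$ and $\alpha\in(0,1]$. For every sufficiently large $\sigma$, the subspaces produced by SCF, run without a stopping rule, converge. From almost every start the limit is second-order stationary, so it satisfies Theorems 1 and 2. Every nondegenerate local maximum is the limit from an open set of starts.*

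## 5 When Local Search Fails

**The instance.** Let $m\le k$, and let $h\in\{\pm1\}^{M\times m}$ have columns that sum to zero. For each $i\le m$, create $H+2$ items with the same feature vector $e_i\in\mathbb R^k$:

- $H$ hubs, which belong to every category;
- an item $i^+$, which belongs to the categories $q$ with $h_{qi}=1$;
- an item $i^-$, which belongs to the other categories.

For each $m<i\le k$, create a single hub with feature $e_i$.

The trap is the frame whose $i$th column is $(e_{i^+}-e_{i^-})/\sqrt2$ for $i\le m$ and the single hub for $i>m$. Turning one of its first $m$ columns toward the hubs helps half of the categories and harms the other half. Turning two columns together does not help when the corresponding columns of $h$ are sufficiently close to orthogonal. Exact orthogonality permits $M-1$ columns and any number of hubs.

**Theorem 3 ($M-1$ directions are needed).** *Let $M$ be a power of two, $k\ge M-1$ and $0\le\mathrm{LO}\le\frac12$. For every $\Delta>0$ there are category kernels with $\kappa\ge\Delta$ and a frame $V$ that is a nondegenerate local maximum for every $\tau$, with the following properties.*

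1. *For every subspace $B\perp\operatorname{range}(V)$ of dimension at most $M-2$, some frame $W\perp B$ has $f_\tau(W)-f_\tau(V)\ge\Delta$.*
2. *$f_\tau^\star-f_\tau(V)\ge\dfrac{M-1}{2k}\log\dfrac\kappa{20}$.*

So the dimension of $B$ in (4) cannot be reduced, and the coefficient of $\log\kappa$ in (5) is optimal up to a factor of two.

**A loss spread over all directions.** If the columns of $h$ may have correlation about $M^{-1/2}$, there can be many more of them. Each then hides on the order of $\sqrt M$ hubs.

**Theorem 4 ($\frac12\log M$ is needed).** *Let $\tau>0$ and let $M$ be sufficiently large. In each case below there are kernels with condition numbers at most $M^2$ and a nondegenerate local maximum $V$ with the following property. For every subspace $B\perp\operatorname{range}(V)$ of dimension at most $M-1$, some frame $W\perp B$ has*

$$
f_\tau(W)-f_\tau(V)\ge\tfrac12\log M-o(1).
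$$

1. *The kernels are positive definite, and $k\ge M^{3/2}$ is arbitrary.*
2. *The kernels are category kernels with $\rho=1/M$ and any prescribed floor in $[0,\frac12]$, where $M=16^j+8^j$ and $M^{3/2}\le k\le M^2/4$.*

*The term $o(1)$ tends to zero as $M\to\infty$, uniformly in the other parameters.*

Together, Theorems 2 and 4 determine the worst case. Let $M\to\infty$ and $k/M^{3/2}\to\infty$, and fix $c\ge2$. The supremum of $f_\tau^\star-f_\tau(V)$ over kernels with $\kappa\le M^c$ and their local maxima $V$ is

$$
\tfrac12\log M+o(1).
$$

In terms of the determinant roots $\det(V^\top L^{(q)}V)^{1/k}$, this is a factor $(1+o(1))\sqrt M$ in their power mean.

**Remark (The real field matters).** Theorem 2 fails for complex frames. Take $M=3$, $A_q=I$, $S_q=\frac12I$ and $T_q=\theta e^{2\pi\mathrm iq/3}I_k$ in the Hermitian version of (1). Both $\sum_qT_q$ and $\sum_q\operatorname{tr}((T_q^*Z)^2)$ vanish, so the computation behind (2) gives a nondegenerate local maximum. Its loss is at least $\log\theta^2$ for every $k$, while $\kappa=O(\theta^4)$ as $\theta\to\infty$.

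## 6 Discussion and Future Work

The ascent guarantee of Xu et al. can be strengthened to a bound on the value that SCF reaches. For budgets much larger than $M^{3/2}$, Theorems 3 and 4 show where this strengthening stops. Duplicate items shared by many categories motivate the relaxation, and they also create its traps.

Three questions remain. We do not know the optimal $\Gamma$ when $k\ll M^{3/2}$. A factor of two separates our bounds on the coefficient of $\log\kappa$. Finally, we show that the traps have open basins but do not estimate how often a random start falls into them.

## References

- A. Elben et al. Mixed-state entanglement from local randomized measurements. *Physical Review Letters* 125, 200501, 2020.
- A. Glazyrin, R. Karasev and A. Polyanskii. Covering by planks and avoiding zeros of polynomials. arXiv:2112.05382, 2021.
- L. Gurvits. Classical complexity and quantum entanglement. *Journal of Computer and System Sciences* 69, 2004.
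- R. A. Hauser, A. Eftekhari and H. F. Matzinger. PCA by determinant optimization has no spurious local optima. arXiv:1803.04049, 2018.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.
- P. Horodecki, J. A. Smolin, B. M. Terhal and A. V. Thapliyal. Rank two bipartite bound entangled states do not exist. *Theoretical Computer Science* 292, 2003.
- A. M. Kerdock. A class of low-rate nonlinear binary codes. *Information and Control* 20, 1972.
- J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming* 176, 2019.
- F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
- S. Mei, T. Misiakiewicz, A. Montanari and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
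- O. Ortega-Moreno. An optimal plank theorem. *Proceedings of the American Mathematical Society* 149, 2021.
- A. Peregudin. Sharp approximation thresholds for power means of common-subspace volumes. arXiv:2610.39148, 2026.
- S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh and S. Vempala. The price of fair PCA: one extra dimension. *NeurIPS*, 2018.
- U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*, 2019.
- L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory* 20, 1974.
- R. Y. D. Xu, J. Zhang and A. Nguyen. Fair subset selection across overlapping categories. arXiv:2608.18181, 2026.
- G. Zalcberg and A. Wiesel. Fair principal component analysis and filter design. arXiv:2002.06557, 2020.

## A Technical Appendix

We prove the curvature formula in A.1, Theorem 1 in A.2, Theorem 2 in A.3 and A.4, Corollary 1 in A.5, and the lower bounds in A.6. Constants hidden by $O(\cdot)$ in A.3, A.4 and A.6 are absolute. For $W=\binom XY$, equation (1) gives

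$$
W^\top L^{(q)}W=(X+T_q^\top Y)^\top A_q(X+T_q^\top Y)+Y^\top S_qY. \tag{6}
$$

### A.1 The curvature formula

*Proof of Lemma 1.* Apply (6) with $X=I$ and $Y=Z$, take the log-determinant, and subtract $\log\det(I+Z^\top Z)$. This gives

$$
k\big[d_q(V_Z)-d_q(V)\big]=2\langle T_q,Z\rangle-\operatorname{tr}\big((T_q^\top Z)^2\big)+\operatorname{tr}(A_q^{-1}Z^\top S_qZ)-\|Z\|_F^2+O(\|Z\|_F^3).
$$

A change $\delta$ in the scores changes their soft minimum by $\sum_qw_q\delta_q-\frac1{2\tau}\operatorname{Var}_w(\delta)+O(\|\delta\|^3)$. Substitution gives the stationarity condition and (2). The sum in (2) vanishes on $\mathcal N$, which gives (3). ∎

### A.2 The exceptional subspace

Bernstein's inequality states that a real trigonometric polynomial $g$ of degree at most $d$ satisfies $\sup|g'|\le d\sup|g|$. It extends to vector-valued polynomials and any seminorm, by applying it to every linear functional dominated by the seminorm.

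**Lemma 2.** *Assume (3). There is a subspace $B\subseteq\mathbb R^{n-k}$ of dimension $r\le M-1$ such that the orthogonal projector $\Pi$ onto its complement satisfies*

$$
w_q\|\Pi T_q\|^2\le\tfrac92M^2\quad\text{for all }q,\qquad\sum_qw_q\|A_q^{-1}\|\,\Pi S_q\Pi\preceq18M^2I .
$$

*Proof.* For $x\in\mathbb R^k$ let $B(x)=\operatorname{span}\{T_qx:q\in[M]\}$, and let $\Pi(x)$ project onto $B(x)^\perp$. Put $r=\max_x\dim B(x)$. Since $\sum_qw_qT_q=0$, we have $r\le M-1$.

*A polynomial multiple of the projector.* Let $E(x)=\sum_qT_qxx^\top T_q^\top$, whose range is $B(x)$. Let $c_j(x)$ be the $j$th elementary symmetric function of its eigenvalues, a polynomial in $x$ of degree at most $2j$. Then

$$
c_r(x)\,\Pi(x)=\sum_{j=0}^r(-1)^jc_{r-j}(x)E(x)^j .
$$

Indeed, the right side is $\prod_{i\le r}(\lambda_i(E)I-E)$, which vanishes on the range of $E$ and equals $c_r(x)I$ on its kernel. So $c_r\Pi$ is a polynomial of degree at most $2r$.

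*The choice of $B$.* Let $v_q$ be a top unit eigenvector of $A_q^{-1}$. The homogeneous polynomial $c_r(x)\prod_q\langle v_q,x\rangle$ is not zero. Let $p$ be a scalar multiple of it such that $|p|\le1$ on the unit sphere and $p(x_0)=1$ at some unit vector $x_0$. Both $p$ and $p\,\Pi$ have degree at most $2r+M\le3M-2$. Put $B=B(x_0)$, and fix any unit vector $y\perp B$.

*The bound on $T_q$.* For unit $x$, define

$$
Z(x)=p(x)\,\Pi(x)\,yx^\top .
$$

This matrix has the form $zx^\top$ with $z^\top T_qx=0$ for all $q$. Hence $Z(x)\in\mathcal N$ and $\langle Z(x),\mathcal GZ(x)\rangle=\sum_qw_q(z^\top T_qx)^2=0$. Also $\|Z(x)\|_F\le1$.

By (3), the formula $|Z|_*^2=\|Z\|_F^2+\langle Z,\mathcal GZ\rangle$ defines a seminorm on $\mathcal N$, and we have shown that $|Z(x)|_*\le1$. Take a unit vector $x_1\perp x_0$. The map $\phi\mapsto Z(x_0\cos\phi+x_1\sin\phi)$ is a trigonometric polynomial of degree at most $3M$ with values in $\mathcal N$. Its derivative at zero has the form

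$$
Z'=yx_1^\top+z'x_0^\top\in\mathcal N,
$$

and Bernstein's inequality gives $|Z'|_*\le3M$.

Membership in $\mathcal N$ means $z'^\top T_qx_0=-y^\top T_qx_1$. Since $y^\top T_qx_0=0$,

$$
\operatorname{tr}\big((T_q^\top Z')^2\big)=(y^\top T_qx_1)^2+(z'^\top T_qx_0)^2+2(y^\top T_qx_0)(z'^\top T_qx_1)=2(y^\top T_qx_1)^2 .
$$

Therefore $2\sum_qw_q(y^\top T_qx_1)^2\le9M^2$. Because $y^\top T_qx_0=0$, the same bound holds with any unit vector in place of $x_1$. This proves the first claim.

*The bound on $S_q$.* Apply (3) to $Z(x_0)=yx_0^\top$ to obtain

$$
\sum_qw_q\,(x_0^\top A_q^{-1}x_0)\,(y^\top S_qy)\le1 .
$$

By Bernstein's inequality on great circles, $p$ has no zero at angle less than $1/(3M)$ from $x_0$. It vanishes on $v_q^\perp$, so $\langle v_q,x_0\rangle^2\ge\sin^2\frac1{3M}\ge\frac1{18M^2}$. Thus $x_0^\top A_q^{-1}x_0\ge\|A_q^{-1}\|/(18M^2)$, which proves the second claim. ∎

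*Proof of Theorem 1.* Regard $B$ as a subspace of $\operatorname{range}(V)^\perp$. The compression $L^{(q)}|_{B^\perp}$ has the form (1) with $\Pi T_q$ and $\Pi S_q\Pi$. By the min–max principle and Lemma 2,

$$
\lambda_i\big(L^{(q)}|_{B^\perp}\big)\le\big(1+\|\Pi T_q\|^2\big)\lambda_i(A_q)+\|\Pi S_q\Pi\|
\le\Big(1+\frac{45M^2}{2w_q}\Big)\lambda_i(A_q)\le\frac{23M^2}{w_q}\lambda_i(A_q).
$$

The second inequality of the theorem is Cauchy interlacing. ∎

### A.3 The sharp estimate

By *data* we mean a tuple $(w_q,A_q,T_q,S_q)_{q\in[M]}$ with positive weights summing to one, $A_q,S_q\succ0$, and $T_q\in\mathbb R^{\ell\times k}$ for some $\ell$. The weights stay fixed whenever we modify the matrices. Data define kernels through (1). Their *gain* is

$$
\max_W\ \frac1k\sum_qw_q\log\frac{\det W^\top L^{(q)}W}{\det A_q},
$$

where $W$ ranges over frames. Call the data *admissible* if they satisfy (3) and

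$$
\sum_qw_q\|T_q\|^2\le100M^3,\qquad\sum_qw_q\|A_q^{-1}\|S_q\preceq100M^2I. \tag{7}
$$

Compressing $T_q$ and $S_q$ to a subspace of $\mathbb R^\ell$ preserves each of (3) and (7).

**Proposition 1.** *Let $k\ge M^{3/2}$ and $\varepsilon=M^{1/2}k^{-1/3}$. Admissible data have gain at most $\frac12\log M+O(M^{-1/4}+\varepsilon)$.*

The proof uses three lemmas. Write

$$
\Phi=\sum_qw_qT_qT_q^\top,\qquad\Psi=\sum_qw_qT_q^\top T_q,\qquad t=\operatorname{tr}\Phi=\operatorname{tr}\Psi .
$$

**Lemma 3 (Rescaling).** *Let $0\prec P\preceq I_\ell$ and $0\prec Q\preceq I_k$. Replace $(A_q,T_q,S_q)$ by $(Q^{-1}A_qQ^{-1},\,PT_qQ,\,PS_qP)$. This preserves each of (3) and (7), and lowers the gain by at most $\frac1k\log(\det P^{-2}\det Q^{-2})$.*

*Proof.* The new values of $\langle T_q,Z\rangle$, $\langle Z,\mathcal GZ\rangle$ and $\langle Z,\mathcal SZ\rangle$ are the old values at $PZQ$. Since $\|PZQ\|_F\le\|Z\|_F$, condition (3) is preserved. Condition (7) is preserved because $P$ and $Q$ are contractions.

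The new kernels are $FL^{(q)}F$ with $F=\operatorname{diag}(Q^{-1},P)$. Given a frame $W$, write $F^{-1}W=\widetilde WJ$ with $\widetilde W$ a frame and $J$ square. Then $(\det J)^2=\det W^\top F^{-2}W$. This is at most the product of the eigenvalues of $F^{-2}$ that exceed one, which is $\det P^{-2}$. Hence

$$
\det W^\top L^{(q)}W\le\det P^{-2}\cdot\det\widetilde W^\top FL^{(q)}F\widetilde W .
$$

The denominators $\det A_q$ are multiplied by $\det Q^{-2}$, and the claim follows. ∎

**Lemma 4 (Three moments).** *Assume (3), $\ell\le k$, and $\|\Phi\|,\|\Psi\|\le\Lambda$ with $\Lambda\ge1$. For every $u\in[1,\Lambda]$,*

$$
\frac{t^2}M\le u(k^2+t)+\frac{\Lambda^2(t+4M\Lambda)}u. \tag{8}
$$

*Consequently,*

$$
t\le12M\Lambda+2k\sqrt M+5(Mk\Lambda)^{2/3}. \tag{9}
$$

*Proof.* The map $Z\mapsto UZ^\top U'$ has trace $\langle U,U'\rangle$, and the map $Z\mapsto UZU'$ has trace $\operatorname{tr}U\operatorname{tr}U'$. Expanding the powers of $\mathcal G$ gives $\operatorname{tr}\mathcal G=t$ and

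$$
\operatorname{tr}\mathcal G^2=\sum_{i,j}w_iw_j\langle T_i,T_j\rangle^2\ge\sum_iw_i^2\|T_i\|_F^4\ge\frac{t^2}M .
$$

For the third power, the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
\operatorname{tr}\mathcal G^3&=\sum_{i,j,l}w_iw_jw_l\langle T_iT_j^\top T_l,\,T_lT_j^\top T_i\rangle
\le\sum_{i,j,l}w_iw_jw_l\|T_iT_j^\top T_l\|_F^2\\
&=\sum_jw_j\operatorname{tr}(T_j\Psi T_j^\top\Phi)\le\Lambda^2t .
\end{aligned}
$$

Also $|\langle Z,\mathcal GZ\rangle|\le\sum_qw_q\|T_q^\top Z\|_F^2\le\Lambda\|Z\|_F^2$, so $\|\mathcal G\|\le\Lambda$.

The operator $\mathcal G$ has $\ell k\le k^2$ eigenvalues. By (3), at most $M-1$ of them lie below $-1$. The cubic

$$
(x+1)(x-u)^2=x^3-(2u-1)x^2+(u^2-2u)x+u^2
$$

is nonnegative for $x\ge-1$ and at least $-4\Lambda^3$ on $[-\Lambda,-1]$. Summing it over the eigenvalues yields

$$
(2u-1)\frac{t^2}M\le u^2k^2+(u^2-2u)t+\Lambda^2t+4M\Lambda^3 .
$$

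Since $2u-1\ge u$, this implies (8).

For (9), suppose $t\ge12M\Lambda$, so that $t+4M\Lambda\le2t$. Take $u=\max\{1,\Lambda\sqrt{t/(k^2+t)}\}$ in (8). Then

$$
\frac{t^2}M\le k^2+t+3\Lambda\sqrt{t(k^2+t)}\le k^2+3\Lambda k\sqrt t+4\Lambda t .
$$

The last term is at most $t^2/(3M)$. Hence $t^2\le3Mk^2$ or $t^{3/2}\le9Mk\Lambda$, and either implies (9). ∎

**Lemma 5 (From traces to determinants).** *If $\sum_qw_qT_q=0$, then for every $\eta>0$ the gain is at most*

$$
\log(1+\eta)+\log\Big(1+\frac tk+\frac{\operatorname{tr}\mathcal S}{\eta k^2}\Big).
$$

*Proof.* Put $\gamma_q=\eta k/\operatorname{tr}A_q^{-1}$ and $A_q'=A_q+\gamma_qI$. The arithmetic–geometric mean inequality gives $\det A_q'\le(1+\eta)^k\det A_q$.

For a frame $W=\binom XY$, let $U_q$ be the matrix with upper block $X+T_q^\top Y$ and lower block $(S_q/\gamma_q)^{1/2}Y$. By (6),

$$
W^\top L^{(q)}W\preceq U_q^\top\operatorname{diag}(A_q',\gamma_qI)\,U_q .
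$$

The $k$ largest eigenvalues of the middle matrix are those of $A_q'$. Therefore

$$
\Big(\frac{\det W^\top L^{(q)}W}{\det A_q}\Big)^{1/k}\le(1+\eta)\det(U_q^\top U_q)^{1/k}\le\frac{1+\eta}k\|U_q\|_F^2 .
$$

On averaging over $q$, the cross terms between $X$ and $Y$ vanish. Using $\|Y\|\le1$ and $\operatorname{tr}\mathcal S=\sum_qw_q\operatorname{tr}S_q\operatorname{tr}A_q^{-1}$, we get

$$
\sum_qw_q\|U_q\|_F^2\le k+t+\frac{\operatorname{tr}\mathcal S}{\eta k}.
$$

Jensen's inequality completes the proof. ∎

*Proof of Proposition 1.* Take a frame $\binom XY$ attaining the gain and compress the data to the range of $Y$. The gain is unchanged, and now $\ell\le k$. Note that $\varepsilon\le1$ and $M^{3/2}=\varepsilon^3k$.

*Reducing $\Phi$ and $\Psi$.* Put $\Lambda_j=2^j\sqrt M/\varepsilon$. By (7), we have $\|\Phi\|,\|\Psi\|\le\Lambda_j$ for some integer $0\le j=O(\log M)$.

Suppose this holds with $j\ge1$. Let $P$ equal $2^{-1/2}$ on the eigenspaces of $\Phi$ with eigenvalue above $\Lambda_{j-1}$, and $1$ on the others. Define $Q$ in the same way from $\Psi$. After rescaling, the new $\Phi$ is at most $P\Phi P\preceq\Lambda_{j-1}I$, and likewise for $\Psi$.

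Each of $P$ and $Q$ shrinks at most $2t/\Lambda_j$ directions. By Lemma 3, the gain drops by at most $3t/(k\Lambda_j)$. We repeat this step until $j=0$. By (9), the total drop is

$$
O\Big(\frac{M\log M}k+\frac{\sqrt M}{\Lambda_0}+\Big(\frac{M^2}{k\Lambda_0}\Big)^{1/3}\Big)
=O\Big(\frac{\varepsilon^3\log M}{\sqrt M}+\varepsilon+\varepsilon^{4/3}\Big)=O(\varepsilon).
$$

The resulting data are admissible and have $\|\Phi\|,\|\Psi\|\le\Lambda_0$.

*Bounding $t$.* We have $M\Lambda_0=\varepsilon^2k$ and $(Mk\Lambda_0)^{2/3}=\varepsilon^{1/3}k\sqrt M$. So (9) gives $t\le19k\sqrt M$. Now (8) with $u=1$ gives

$$
\frac{t^2}M\le k^2+t+\frac M{\varepsilon^2}\cdot23k\sqrt M=k^2+t+23\varepsilon k^2 .
$$

Since $t\le19k\sqrt M\le19\varepsilon k^2$, we conclude that $t/k\le(1+21\varepsilon)\sqrt M$.

*Bounding $\operatorname{tr}\mathcal S$.* By (3), the trace of the compression of $\mathcal S$ to $\mathcal N$ is at most that of $I+\mathcal G$. The latter is at most $k^2+t+M\Lambda_0$, because $\|\mathcal G\|\le\Lambda_0$ and $\dim\mathcal N^\perp<M$. By (7) we have $\|\mathcal S\|\le100M^2$, so $\mathcal N^\perp$ contributes at most $100M^3\le100k^2$. Hence $\operatorname{tr}\mathcal S=O(k^2)$.

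Lemma 5 with $\eta=M^{-1/4}$ now bounds the gain of the rescaled data by

$$
\log(1+M^{-1/4})+\log\big((1+21\varepsilon)\sqrt M+O(M^{1/4})\big)=\tfrac12\log M+O(M^{-1/4}+\varepsilon).
$$

Adding the drop of $O(\varepsilon)$ proves the proposition. ∎

### A.4 The loss bound

*Proof of Theorem 2.* The soft minimum is concave in the scores, so every frame $W$ satisfies

$$
f_\tau(W)-f_\tau(V)\le\sum_qw_q\big(d_q(W)-d_q(V)\big). \tag{10}
$$

*The general bound.* If $W\perp B$, then Theorem 1 and interlacing give $d_q(W)-d_q(V)\le\log(23M^2/w_q)$. For an arbitrary frame $W$, the same argument adds

$$
\frac1k\sum_{i\le k}\log\frac{\lambda_i(L^{(q)})}{\lambda_{i+r}(L^{(q)})}\le\frac{\min(k,r)}k\log\kappa .
$$

Since $\sum_qw_q\log(1/w_q)\le\log M$, inequality (10) gives (4) and (5) with $\Gamma=\log(23M^3)$.

*The sharp form of (4).* By Lemma 2, the data compressed to the range of $\Pi$ are admissible. For $W\perp B$, their gain bounds the right side of (10). Apply Proposition 1.

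*The sharp form of (5).* Theorem 1 with $i=k$ gives $w_q\|L^{(q)}\|\|A_q^{-1}\|\le23M^2\kappa$. By (1), both $T_qA_qT_q^\top$ and $S_q$ have norm at most $\|L^{(q)}\|$. Hence

$$
w_q\|T_q\|^2\le23M^2\kappa,\qquad \bar S:=\sum_qw_q\|A_q^{-1}\|S_q\preceq23M^3\kappa I .
$$

Rescale the original data with $Q=I$ and $P=\Pi+(M\kappa)^{-1/2}(I-\Pi)$. By Lemma 2, we have $w_q\|PT_q\|^2\le\frac92M^2+23M$ and

$$
P\bar SP\preceq2\,\Pi\bar S\Pi+\frac2{M\kappa}(I-\Pi)\bar S(I-\Pi)\preceq46M^2I .
$$

So the rescaled data are admissible. By Lemma 3, the rescaling lowers the gain by at most $\frac rk\log(M\kappa)\le\frac{M-1}k\log\kappa+\varepsilon$. Proposition 1 and (10) finish the proof. ∎

### A.5 Convergence of SCF

*Proof of Corollary 1.* The argument is the standard one for analytic ascent methods. Let $s_j$ be the singular values of $D$. By Xu et al. (2026, Appendices B and F), one step rotates the corresponding principal directions through the angles

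$$
\arctan\frac{\alpha\sin\phi_j}{1-\alpha+\alpha\cos\phi_j},\qquad\phi_j=\tfrac12\arctan\frac{2s_j}\beta .
$$

The tangent of this angle is an odd analytic function of $s_j/\beta$. So the new subspace is the range of $V+\beta^{-1}D\,g(\beta^{-2}D^\top D)$, where $g$ is analytic near zero and $g(0)=\alpha$.

As $\beta\to\infty$, this map of the compact Grassmannian tends to the identity in $C^1$. For large $\beta$ its differential is therefore invertible everywhere, and its fixed points are the stationary points. Taylor's formula also gives

$$
f_\tau(V^+)-f_\tau(V)\ge\tfrac12\|\operatorname{grad}f_\tau(V)\|_F\operatorname{dist}(V,V^+).
$$

Let $V_j$ be the iterates, and let $\delta_j\ge0$ be the gap between $f_\tau(V_j)$ and its limit. The Łojasiewicz inequality for analytic functions, with compactness, gives $c>0$ and $\vartheta\in(0,1)$ such that $\|\operatorname{grad}f_\tau(V_j)\|_F\ge c\,\delta_j^{1-\vartheta}$ for large $j$. Thus $\operatorname{dist}(V_j,V_{j+1})\le\frac2{c\vartheta}(\delta_j^\vartheta-\delta_{j+1}^\vartheta)$. The sum telescopes, so the iterates converge to a stationary point.

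At a stationary point the differential of the map is $I+\frac\alpha{2\beta}\operatorname{Hess}f_\tau$. It has an eigenvalue above one unless the point is second-order stationary. For a $C^1$ self-map of a manifold with everywhere invertible differential, the starts that converge to fixed points with an eigenvalue of modulus above one form a null set (Lee et al., 2019). Finally, for large $\beta$ the differential at every nondegenerate local maximum has its spectrum in $(0,1)$, so that point attracts a neighborhood. ∎

### A.6 The traps

We use one consequence of (2). Suppose that $A_q=A$ for all $q$, so the weights are equal, and that $\sum_qT_q=0$. Suppose also that

$$
\mathcal G\succeq-\nu I,\qquad\|A^{-1}\|\,\|S_q\|\le s\ \text{ for all }q,\qquad\nu+s<1. \tag{11}
$$

Then the quadratic form in (2) is negative definite, so $V$ is a nondegenerate local maximum for every $\tau$.

**Lemma 6 (Traps from codes).** *Consider the instance of Section 5 with $H\ge1$ and $0\le\mathrm{LO}\le\frac12$. Suppose $\big|\frac1M\sum_qh_{qi}h_{qj}\big|\le\mu$ for all $i\ne j$, and put*

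$$
a^2=\frac{(1-\mathrm{LO})^2}2,\qquad b^2=H+\frac{(1+\mathrm{LO})^2}2,\qquad R=\frac{b^2}{a^2}.
$$

*If $\mu R+\rho(1+R)/a^2<1$, the frame $V$ described there is a nondegenerate local maximum for every $\tau$, and*

$$
f_\tau^\star-f_\tau(V)\ge\frac mk\log\frac{b^2+\rho}{a^2+\rho}.
$$

*Proof.* Let $x_i$ be the columns of $V$. For $i\le m$, define a unit vector $y_i$ by letting $by_i$ have entry $1$ on the hubs with feature $e_i$, entry $(1+\mathrm{LO})/2$ on $i^+$ and $i^-$, and zero elsewhere. The vectors $x_i$ and $y_j$ are orthonormal, and

$$
L^{(q)}=\sum_{i\le m}(ah_{qi}x_i+by_i)(ah_{qi}x_i+by_i)^\top+\sum_{i>m}x_ix_i^\top+\rho I .
$$

With $\theta=ab/(a^2+\rho)$, the blocks in (1) are

$$
A_q=\operatorname{diag}\big((a^2+\rho)I_m,\,(1+\rho)I_{k-m}\big),\quad
T_q=\theta\sum_{i\le m}h_{qi}y_ie_i^\top,\quad
S_q=\rho I+\frac{\rho b^2}{a^2+\rho}\sum_{i\le m}y_iy_i^\top .
$$

The columns of $h$ sum to zero, so $\sum_qT_q=0$. Write $z_{ij}=y_i^\top Ze_j$. Since $\theta^2\le R$ and the diagonal terms below are nonnegative,

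$$
\langle Z,\mathcal GZ\rangle=\theta^2\sum_{i,j\le m}\Big(\frac1M\sum_qh_{qi}h_{qj}\Big)z_{ij}z_{ji}\ge-\mu R\|Z\|_F^2 .
$$

Also $\|A_q^{-1}\|\|S_q\|\le\rho(1+R)/a^2$, so (11) holds. Replacing $x_i$ by $y_i$ for all $i\le m$ raises every score by the stated amount. ∎

*Proof of Theorem 3.* Let $h$ consist of the $m=M-1$ nonconstant columns of a Sylvester Hadamard matrix, so $\mu=0$. Take $\rho=a^2/(2(1+R))$. Lemma 6 applies for every $H$. We have $R\ge3$, and $R\to\infty$ as $H\to\infty$.

Let $\dim B\le M-2$. There is a unit vector $y\perp B$ in the span of $y_1,\dots,y_m$, and some $i$ has $\langle y,y_i\rangle^2\ge1/M$. Obtain $W\perp B$ from $V$ by replacing $x_i$ with $y$. Then $|\det(X+T_q^\top Y)|=\theta|\langle y,y_i\rangle|$ for every $q$. Since $\theta^2\ge R/4$, equation (6) shows that every score rises by at least $\frac1k\log\frac R{4M}$. This exceeds $\Delta$ for large $H$.

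Each $L^{(q)}-\rho I$ has rank $k$ and largest eigenvalue $a^2(1+R)$. So $\kappa=2(1+R)^2+1$, which tends to infinity and is at most $5R^2$. Lemma 6 gives a loss of at least $\frac mk\log\frac R2\ge\frac m{2k}\log\frac\kappa{20}$. ∎

*Proof of Theorem 4.* It suffices to construct a nondegenerate local maximum with $f_\tau^\star-f_\tau(V)\ge\frac12\log M-o(1)$ and condition numbers at most $M^2$.

To see this, let $r=\dim B\le M-1$. The range of an optimal frame contains a $(k-r)$-dimensional subspace of $B^\perp$. Extend that subspace to a frame $W\perp B$. Schur complements of compressions of $L^{(q)}$ have their eigenvalues between $\lambda_n(L^{(q)})$ and $\lambda_1(L^{(q)})$. So passing from the optimal frame to $W$ lowers each score by at most $\frac rk\log M^2=o(1)$.

*Case 1: general kernels.* Let $p$ be the largest prime with $M_0:=p(p-1)\le M$, and put $m=p-1$. The prime number theorem gives $m=(1-o(1))\sqrt M$.

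The affine group of $\mathbb F_p$ has order $M_0$ and is doubly transitive. It therefore acts on the sum-zero vectors of $\mathbb R^p$ by an absolutely irreducible, nontrivial orthogonal representation $g\mapsto O_g\in\mathbb R^{m\times m}$. Schur orthogonality gives

$$
\sum_gO_g=0,\qquad\frac1{M_0}\sum_g(O_g)_{ij}(O_g)_{i'j'}=\frac{\delta_{ii'}\delta_{jj'}}m .
$$

Let $k'=m\lfloor k/m\rfloor$ and $n=k+k'$. Define one kernel for each $g$ through (1), with

$$
A_g=I_k,\qquad T_g=\sqrt{m-1}\,\big[\,O_g\otimes I_{k'/m}\ \ \ 0\,\big]\in\mathbb R^{k'\times k},\qquad S_g=\frac1{2m}I_{k'} .
$$

Partition the first $k'$ columns of $Z$ into an $m\times m$ array of square blocks $Z_{ij}$. The orthogonality relations give

$$
\langle Z,\mathcal GZ\rangle=\frac{m-1}m\sum_{i,j}\operatorname{tr}(Z_{ij}^2)\ge-\Big(1-\frac1m\Big)\|Z\|_F^2 .
$$

So (11) holds. Replacing the first $k'$ columns of $V$ by the last $k'$ coordinate vectors raises every score by at least $\frac{k'}k\log(m-1)=\frac12\log M-o(1)$. By (1) and the block inverse formula, each kernel has norm at most $m+1$ and inverse of norm at most $2m^2+1$. Its condition number is thus $O(M^{3/2})$.

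To reach exactly $M$ categories, replace one kernel $L$ by $c=M-M_0+1$ copies of $c^\tau L$. This leaves $\sum_qe^{-d_q/\tau}$ and the condition numbers unchanged, so $f_\tau$ changes only by a constant.

*Case 2: category kernels.* Let $N=16^j$ and $N'=8^j=N^{3/4}$, so $M=N+N'$. In sign notation, the Kerdock code consists of $N^2$ vectors in $\{\pm1\}^N$. It is closed under negation and contains the all-ones vector. Two of its vectors that are neither equal nor opposite have inner product $0$ or $\pm\sqrt N$ (Kerdock, 1972; MacWilliams and Sloane, 1977, Chapter 15).

For large $j$ we have $k\le N^2/2-1$. Choose $k$ nonconstant codewords, no two equal or opposite. Their coordinate sums $s_i$ lie in $\{0,\pm\sqrt N\}$. To balance them, extend the $i$th codeword by an independent uniform vector in $\{\pm1\}^{N'}$ with sum $-s_i$.

Conditionally on one extension, its inner product with another has mean $s_is_{i'}/N'$, which is at most $N^{1/4}$ in magnitude. Up to a constant, this inner product is twice a sum of at most $N'$ signs sampled without replacement. Such a sum deviates from its mean by at least $x$ with probability at most $2e^{-x^2/(2N')}$ (Hoeffding, 1963).

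Take $x=4\sqrt{N'\log N}$ and a union bound over fewer than $N^4$ pairs. For some choice of extensions, all their pairwise inner products are $o(\sqrt N)$. The extended codewords are then the columns of a matrix $h\in\{\pm1\}^{M\times k}$ with zero column sums, and we may take $\mu=(1+o(1))/\sqrt M$.

Use the instance of Section 5 with $m=k$ and $\rho=1/M$. Let $H$ be the largest integer with $\mu R\le1-M^{-1/4}$. One more hub raises $R$ by $1/a^2\le8$, so $R=(1+o(1))\sqrt M$. Then $\rho(1+R)/a^2=O(M^{-1/2})$, and Lemma 6 applies for large $M$. The loss is at least

$$
\log\frac{b^2+\rho}{a^2+\rho}=\tfrac12\log M-o(1).
$$

The condition numbers equal $1+a^2(1+R)M=O(M^{3/2})$, which is at most $M^2$ for large $M$. ∎
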